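# Cryptographic Limits of Learning with Almost Tight Relaxations

Claude

*Autonomous unpublished manuscript*

## Abstract

Structured predictors are often trained and evaluated with a linear programming relaxation of inference. Learning is easy if some weight vector makes the true labeling the unique optimum of the relaxation on every example. We ask whether it remains easy when the relaxation is almost tight, and show that under cryptographic assumptions it does not, even for noise-free data. For the relaxation over cliques of size $k$ there is a sharp threshold. If some weights give every correct label a marginal above $1-1/k$, then learning takes polynomial time. At exactly $1-1/k$, assuming one-way functions, every efficient learner can be forced to mislabel almost all variables, although rounding the relaxation at the true weights never errs. A similar result holds for all efficient symmetric convex relaxations at once. Assuming subexponential hardness of learning with errors, we also show that binary pairwise models are hard to learn when the relaxation is tight on all but a vanishing fraction of the examples. The lower bounds are worst case over distributions and place no restriction on the form of the learned predictor.

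## 1. Introduction

A structured predictor assigns several interacting labels $y_1,\ldots,y_d$ to an input $x$ by maximizing a score that is linear in a weight vector $w$. Since this maximization is NP-hard, it is common to solve a linear programming (LP) relaxation and round the resulting marginals. The same relaxation can be used inside the hinge loss during training (Kulesza and Pereira, 2008; Finley and Joachims, 2008). Meshi et al. (2010) made this approach scalable by dualizing the LP, so that learning becomes one convex minimization over weights and dual variables.

That program minimizes a surrogate. What one would like is a predictor as accurate as the relaxation with the *best* weights. The two goals agree if the best weights make the relaxation tight at the true labeling on every example. In applications, however, relaxations are tight only on most examples, or on most variables (Martins et al., 2009; Meshi et al., 2016). The relaxed hinge loss can then be large at weights that predict perfectly. It is natural to hope that a better surrogate, a tighter relaxation or a different algorithm would recover the lost accuracy.

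In this paper we show that, in the worst case and under cryptographic assumptions, no efficient method can. All of our hard distributions are separable with a margin under exact inference, so the difficulty does not come from label noise. We prove four results.

- For each level $k$ of the clique hierarchy, learning is easy when the true weights give all correct labels marginals above $1-1/k$. Assuming one-way functions, it is hard at $1-1/k$, even when rounding is always correct and almost all variables are integral (Theorem 1).
- Under the same assumption there are hard distributions on which *every* efficient symmetric convex relaxation, given the true weights, predicts correctly with probability tending to one (Theorem 2).
- Under a subexponential lattice assumption, binary pairwise models are hard to learn even when the basic LP is tight on a $1-o(1)$ fraction of the examples (Theorem 3).
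- Assuming one-way functions, the error bound obtained by minimizing the relaxed hinge loss cannot be improved by any constant factor, even when the relaxed predictor can be made perfect (Corollary 4).

The idea behind the first two results is that a fractional solution can carry out a computation that rounding then erases. The weights can thus hold a secret key which the LP uses and the labels never reveal.

## 2. Problem Formulation

We use the multi-label model from the experiments of Meshi et al. (2010), with $q$ labels per variable. The potentials are

$$\theta_i(a)=w_{i,a}\cdot x,\qquad \theta_{ij}(a,b)=w_{ij,a,b}. \tag{1}$$

Let $p$ be the total number of weights. The score of a labeling is $\theta\cdot\phi(y)$, where $\phi(y)$ is its vector of singleton and pairwise indicators. We say that $w$ *separates* an example $(x,y)$ if every other labeling scores at least 1 less than $y$.

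For $k\ge2$, let $\mathcal M_k$ be the set of singleton and pairwise marginals that extend to a consistent family of distributions on all sets of at most $k$ variables (Sherali and Adams, 1990). The set $\mathcal M_2$ is the usual local polytope. The relaxed predictor maximizes $\theta\cdot\mu$ over $\mathcal M_k$ and returns $\arg\max_a\mu_i(a)$ for each $i$.

Two quantities describe the relaxation on an example $(x,y)$. Its *gap* is its optimal value minus the score of $y$. Its *confidence* is the minimum of $\mu_i(y_i)$ over all variables $i$ and all optimal $\mu$. The relaxed hinge loss is

$$H(w;x,y)=\max_{\mu\in\mathcal M_k}\ \theta\cdot(\mu-\phi(y))+\Delta(\mu,y),\qquad \Delta(\mu,y)=\frac1d\sum_i\bigl(1-\mu_i(y_i)\bigr). \tag{2}$$

Every optimal $\mu$ satisfies $\Delta(\mu,y)\le H(w;x,y)$. In particular, $H=0$ implies that $\phi(y)$ is the unique optimum.

An *efficient learner* receives independent examples from an unknown distribution and a fresh test input, and outputs a labeling. It may be any randomized circuit family of size polynomial in $p$. Its *error* is the expected fraction of test variables that it mislabels. In our hard instances all norms are polynomial in $p$, so running times polynomial in the inverse margin are included. All cryptographic assumptions are against circuits.

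## 3. Hardness via Fractional Solutions

In this section we state the results and describe the constructions. The lower bounds are proved in the appendices. Throughout, $\varepsilon\in(0,1)$ is a rational constant.

### 3.1. A sharp threshold for clique relaxations

**Theorem 1.** *Fix $k\ge2$ and consider the relaxation $\mathcal M_k$.*

*(i) There is a polynomial-time learner with the following guarantee. If some weights give confidence greater than $1-1/k$ on every example, then after $m$ training examples it predicts the entire test labeling correctly with probability at least $1-p/(m+1)$.*

*(ii) Assume that one-way functions exist. For every $\varepsilon$ there is a constant $q$ such that the following holds for every efficient learner. For infinitely many $p$ there are weights $w^*\in[-3,3]^p$ and a distribution with binary inputs on which the learner has error at least $1-\varepsilon$, although on every example:*

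- *$w^*$ separates the example, and the gap is $\varepsilon$;*
- *the confidence is $1-1/k$, and every optimal solution gives each wrong label a marginal of at most $1/k^2$;*
- *every optimal solution is integral on all but $\varepsilon d$ variables.*

*In particular, the relaxed predictor with weights $w^*$ is always correct.*

Part (i) follows from two short arguments.

First, high confidence forces tightness. Consistent families of local distributions form a polytope defined by linear equalities and nonnegativity. Let $\mu$ be an optimal vertex of this polytope, and let $\mu^y$ be the family concentrated on $y$. By a union bound, $\mu_U(y_U)>0$ for every set $U$ of at most $k$ variables. Hence $\mu\pm c(\mu-\mu^y)$ is feasible for small $c>0$, and so $\mu=\mu^y$. The optimum is therefore unique, and on any finite sample a large multiple of the weights has $H=0$.

Second, let $\hat w$ minimize $\|w\|^2$ subject to $H=0$ on the sample. After dualizing Eq. 2, this is a convex quadratic program of polynomial size. It is the hard-margin form of the program of Meshi et al. (2010). Its feasible set in $w$ is a polyhedron, so by Carathéodory's theorem the optimality of $\hat w$ is certified by at most $p$ linear constraints. Among $m+1$ examples there are thus at most $p$ whose removal changes $\hat w$. Each of the others is predicted correctly when left out, and exchangeability gives the bound.

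### 3.2. Hiding a computation in the relaxation

We now describe the model for part (ii). Let $\psi$ be a 3-CNF formula on $N$ variables with a unique solution $r$. Let $F_\kappa$ be a pseudorandom function with key $\kappa\in\{0,1\}^n$ and $N$ output bits. Such functions exist if one-way functions do (Goldreich et al., 1986; Håstad et al., 1999).

The input $x$ consists of the constant 1, an indicator for each possible clause of $\psi$, and the ciphertext

$$(\omega,\ F_\kappa(\omega)\oplus r),\qquad \omega\text{ uniform in }\{0,1\}^n. \tag{3}$$

Let $C$ be a circuit of fan-in two and depth $D$ that computes $r$ from the key and the ciphertext.

We specify the potentials by rules on single variables and on pairs. A table entry that breaks a rule is *forbidden* and has potential $-3$. Labels that are not listed below are forbidden, both alone and in pairs.

**The formula part.** This part has three kinds of variables.

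- There are binary variables $v_1,\ldots,v_N$.
- Each triple of them has a variable with eight labels, which must agree with each member of the triple. A label that falsifies a clause of $\psi$ is forbidden.
- There are $L$ *answer variables* with labels in $\{0,1\}^t$, which must agree with $v_1,\ldots,v_t$.

We choose the constant $t$ so that $2^{-t}\le\varepsilon/4$. We choose $L$ so that answer variables make up at least a $1-\varepsilon/4$ fraction of the whole model.

**The copies.** There are $J=k+1$ copies of the following block. A *color* is an element of $\{1,\ldots,k\}$. A label is *active* if it contains a color and *idle* otherwise.

- The *lock* consists of $k+1$ variables whose labels are $\bot$ or a color. No two may have the same color. The first is called the *switch*.
- Each input wire of $C$ has a variable with labels $\bot$ or (color, bit). An active label must carry the true bit of the key or ciphertext.
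- Each gate of $C$ has a variable with labels $\bot$ or (color, two bits). When it is active, the two bits must equal the values of the variables feeding the gate. Its own value is the gate applied to these bits.
- For each $a\le N$ there is a *port* with labels (bit) or (color, bit). Its bit must equal $v_a$. Its bit must also equal the value of the $a$-th output gate of any copy in which that gate is active.

Three further rules connect these variables. Two variables of the same copy must be both active or both idle. An active wire, gate or port must have the color of its switch. Two variables of different copies must not both be active.

Finally, each active label of a switch earns the reward $\rho=\varepsilon k/J$. All remaining potentials are zero. Only singleton potentials depend on $x$, and they do so linearly, so the model has the form of Eq. 1.

The true labeling $y$ follows $r$ on the formula part, gives port $a$ the idle label $(r_a)$, and assigns $\bot$ everywhere else. It does not depend on the key.

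No labeling can activate a copy without breaking a rule, because $k+1$ variables cannot take distinct colors. The relaxation does not detect this. It activates each copy with mass $1/k$, and each copy decrypts $r$. Any $k$ copies together account for all the mass, which forces the formula part to equal $r$. Rounding then returns every copy to its idle state.

Inference in this model is easy in two further senses. After rounding has produced $y$, branching on the constantly many lock variables certifies that $y$ is optimal. Moreover, if $F$ has logarithmic depth, as it can under standard number-theoretic assumptions (Naor and Reingold, 2004), then solving the LP to inverse-polynomial accuracy is enough for correct rounding. Both facts are shown in Appendix B.

### 3.3. Arbitrary efficient relaxations

The lock above is designed for one value of $k$. A pseudorandom lock works for all efficient relaxations simultaneously.

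An *efficient symmetric relaxation* is a family of compact convex sets, one for each $d$ and $q$, with three properties:

- Each set contains all vectors $\phi(y)$ and is contained in $\mathcal M_2$.
- Each set is invariant under renaming the variables, and under renaming the labels of any variable.
- The maximum of a rational linear function over the set can be computed to within $2^{-b}$ in time polynomial in $b$ and the input size.

Its predictor rounds the optimal solution of least Euclidean norm.

**Theorem 2.** *Assume that one-way functions exist. For every $\varepsilon$ there is a constant $q$ such that, for every efficient learner, there is an infinite sequence of weights $w^*\in[-3,3]^p$ and distributions with the following properties. The weights separate every example, and the learner has error at least $1-\varepsilon$. For every efficient symmetric relaxation, the gap at $w^*$ is at most $\varepsilon$, and its predictor with weights $w^*$ returns the entire labeling $y$ with probability tending to one.*

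The construction is that of Section 3.2 with $k=J=2$ and a different lock. Let $G:\{0,1\}^n\to\{0,1\}^{2n}$ be a pseudorandom generator. We append to $x$ a uniformly random string $u$ outside the image of $G$.

In each copy we keep the switch and replace the other lock variables by wire and gate variables for a circuit computing $G$. Its input bits are unrestricted, and its outputs must equal $u$ when active. This lock cannot be opened, but a relaxation that noticed this would break the generator.

### 3.4. Relaxations that are tight on most examples

So far every example has had a few fractional variables. We next consider the case where almost every example has none. We use the binary-secret form of learning with errors (Regev, 2009; Brakerski et al., 2013).

**Assumption LWE$_\beta$.** There are an odd modulus $Q\ge9$, polynomial in $n$, and a noise distribution on the integers in $[-Q/16,Q/16]$ with the following property. Let $s$ be uniform in $\{0,1\}^n$. Circuits of size $2^{n^\beta}$ have advantage $o(1)$ in distinguishing a sequence of samples $(a,\ a\cdot s+e \bmod Q)$ from uniform pairs. Here each $a$ is uniform in $\mathbb Z_Q^n$ and each $e$ is fresh noise.

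**Theorem 3.** *Assume LWE$_\beta$ for some $\beta\in(1/2,1)$, and let $0<c<2-1/\beta$. For every $\varepsilon$ and every efficient learner there are, for infinitely many $p$, a model with $q=2$, weights $w^*$ of magnitude $p^{O(1)}$, and a distribution with input coordinates in $[-1,1]$, such that:*

- *$w^*$ separates every example;*
- *for the local polytope, $H(w^*;x,y)=0$ with probability at least $1-\exp(-(\ln p)^c)$;*
- *the learner has error at least $1/2-\varepsilon$.*

Here $y$ is the unique maximum independent set of a graph, and the singleton potentials approximately decrypt it. Occasionally decryption fails. We add a polynomial term that is negligible on typical examples and dominates whenever decryption fails. This term keeps $y$ optimal under exact inference, so that the failure shows up as an integrality gap and the labels stay noise-free.

Some loose examples are necessary for hardness. If only an $O(\log p/p)$ fraction of the examples are not tight, a sample of size $O(p)$ avoids them with inverse-polynomial probability. Repeating the learner of Theorem 1(i) and validating then achieves any constant error, as in Kearns and Li (1993).

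### 3.5. Optimality of the relaxed hinge bound

Stochastic subgradient descent on Eq. 2, followed by sampling each label from its marginal, has error at most $\mathbb E\,H(w^*)+\varepsilon$. Its running time is polynomial in the model size, the norms and $1/\varepsilon$ (Ratliff et al., 2007). The coefficient of $\mathbb E\,H(w^*)$ in this bound cannot be reduced.

**Corollary 4.** *Assume that one-way functions exist, and fix $k\ge2$, $\varepsilon$ and $h\in(0,1]$. For every efficient learner there are arbitrarily large instances on which $w^*\in[-3,3]^p$ separates every example, the relaxed predictor with weights $w^*$ is always correct, and*

$$\mathbb E\,H(w^*)\le(1+\varepsilon)h,\qquad \text{error of the learner}\ \ge(1-\varepsilon)h .$$

## 4. Previous Approaches

Kulesza and Pereira (2008) introduced algorithmic separability and showed that the perceptron can fail with loopy belief propagation even when suitable weights exist. They, Finley and Joachims (2008) and Martins et al. (2009) gave guarantees for relaxed training. Meshi et al. (2016) showed that tightness generalizes from training data to test data. These works analyze particular learners. Our lower bounds concern all efficient learners.

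Sontag et al. (2010) proved NP-hardness for learning separable models with exact inference. In our instances inference at the true weights is easy. Ben-David et al. (2012) showed that the binary hinge loss is essentially optimal among convex losses. Corollary 4 compares the relaxed structured hinge with arbitrary efficient algorithms.

The dual formulation in Theorem 1(i) is due to Taskar et al. (2005) and Meshi et al. (2010), and the leave-one-out argument is standard (Calafiore and Campi, 2005). Průša and Werner (2015) showed that the local polytope can encode arbitrary linear programs, and it is classical that expressive function classes are cryptographically hard to learn (Kearns and Valiant, 1994). Expressiveness alone does not suffice here, since tight LPs can also evaluate circuits and are learnable. The construction must keep the labels free of the key while making them both the exact maximizer and the rounded LP solution, at the largest possible confidence.

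Cryptography has also been used to separate ordinary from robust classification (Degwekar et al., 2019). Our conversion of a learner into a circuit for a worst-case problem follows Schapire (1990). The use of low-degree polynomials to decrypt most ciphertexts comes from hardness results for noisy halfspaces (Daniely, 2016; Diakonikolas et al., 2022; Tiegel, 2023). The new step in Theorem 3 is to convert that noise into an integrality gap.

## 5. Discussion

We have shown that, under cryptographic assumptions, weights that make approximate inference succeed can exist and yet be impossible to learn, even from noise-free data. In our instances it is trivial to find weights that separate the data under exact inference. For example, in Section 3.2 every key does so. The hard part is to find, among the separating weights, ones for which inference is easy. Dual losses solve this problem when the relaxation can be made tight, and Theorem 1 shows exactly how much confidence that requires.

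The constructions are worst case, and say nothing against the empirical success of relaxed training. They show that a small gap, a high rate of integrality and correct rounding are not enough to explain it. Two questions remain. One is to locate the tolerable fraction of loose examples between $\log p/p$ and $\exp(-(\ln p)^c)$. The other is whether Theorem 3 follows from one-way functions alone.

## A. Hard Formulas

**Lemma 5.** *Fix $t\ge1$ and $\xi>0$. There are polynomials $N(\cdot)$ and $P_0(\cdot)$ with the following property. Suppose that satisfiability of circuits of size $m$ cannot be decided by circuits of size $S\,P_0(m)$. Then there is a distribution on uniquely satisfiable 3-CNF formulas in $N(m)$ variables on which no circuit of size $S$ guesses the first $t$ bits of the solution with probability above $2^{-t}+\xi$.*

*Proof.* Suppose there is no such distribution. By the minimax theorem, some random circuit of size $S$ succeeds on every uniquely satisfiable formula with probability at least $2^{-t}+\xi$. There are at most $2^{8N^3}$ formulas. By Hoeffding's inequality, a uniform choice from a fixed list of $O(N^3/\xi^2)$ circuits succeeds on each of them with probability at least $2^{-t}+\xi/2$.

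Take a circuit with a unique satisfying input $z$, and a uniformly random binary matrix $A$ with $t$ rows. Encode the circuit and the computation of $Az \bmod 2$ as a 3-CNF formula with one variable per wire. Place the bits of $Az$ first, and pad with variables forced to zero. This formula has a unique solution, so we can guess $Az$ with advantage $\xi/2$. Taking a random nonzero combination of the rows, we can guess a uniformly random parity of $z$ with probability at least $1/2+\xi/4$.

The Goldreich–Levin (1989) algorithm recovers, from such a guesser and with polynomially many calls, a list that contains $z$ with high probability. Valiant and Vazirani (1986) give a randomized polynomial-time reduction from satisfiability to finding a unique satisfying input. Amplifying and fixing the randomness gives a circuit of size $S\,P_0(m)$ for satisfiability, a contradiction. ∎

## B. Proofs of Theorem 1(ii), Theorem 2 and Corollary 4

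Constants in $O(\cdot)$ depend only on $k$ and $\varepsilon$. Steps 1, 4 and 5 apply to both locks.

**Step 1: an upper bound on the objective.** Let $\mu\in\mathcal M_k$. Write $\alpha_j$ for the mass of the active labels of switch $j$, and put $\alpha=\sum_j\alpha_j$. Let $\nu$ be the total mass on forbidden singleton and pairwise entries. Then $\theta\cdot\mu=\rho\alpha-3\nu$.

Fix a set $I$ of $k$ copies. Under the joint distribution of their switches, let $X$ count the active ones. Since $X\le1+\binom X2$ and active pairs are forbidden,

$$\sum_{j\in I}\alpha_j\le1+\nu. \tag{4}$$

Averaging over $I$ gives $\alpha\le(J/k)(1+\nu)$, and therefore

$$\theta\cdot\mu\le\varepsilon-2\nu. \tag{5}$$

Put $\delta=\varepsilon-\theta\cdot\mu$. We obtain

$$\nu\le\delta/2,\qquad \alpha=J/k+O(\delta). \tag{6}$$

By Eq. 5, a labeling that breaks a rule scores at most $-1$. A labeling that breaks no rule has all copies idle, because the lock cannot be opened. It then satisfies $\psi$ and equals $y$, whose score is 0. Thus $w^*$ separates the example, and the gap is at most $\varepsilon$.

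**Step 2: the value $\varepsilon$ is attained for the coloring lock.** For a set $U$ of at most $k$ variables, define a random labeling of $U$ as follows. The set meets at most $k$ copies. Select each of them with probability $1/k$, and select none with the remaining probability. Variables outside the selected copy take their labels from $y$.

Inside the selected copy, all variables are active and carry their correct bits. Colors are needed for the lock variables in $U$, and also for the switch if $U$ contains a wire, gate or port of that copy. This involves at most $k$ lock variables. Give them uniformly random distinct colors.

These distributions are consistent under marginalization. They have $\nu=0$ and $\alpha_j=1/k$, so their value is $\varepsilon$. The optimal solutions are therefore exactly those with $\delta=0$.

**Step 3: the colors are balanced.** For the coloring lock, apply Eq. 4 to all copies other than $j$. With Eq. 6 this gives $\alpha_j\ge1/k-O(\delta)$. As this holds for every $j$, Eq. 6 yields $\alpha_j=1/k+O(\delta)$.

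Take any $k$ lock variables of copy $j$. Except with probability $O(\nu)$, they are either all idle or use each color exactly once. Their masses on a fixed color therefore sum to $\alpha_j+O(\nu)$. This holds for every choice of $k$ out of the $k+1$ lock variables. Hence each of them, including the switch, has mass $1/k^2+O(\delta)$ on each color.

**Step 4: the relaxation decrypts.** This step uses only Eq. 6, the bound $J\ge k$, and the fact that each switch has mass $1/k^2+O(\delta)$ on each color. By the rules within a copy, the same holds for every wire, gate and port. Each of them is thus active with probability $1/k+O(\delta)$.

For a wire or gate $g$ of $C$ in some copy, let $\operatorname{err}(g)$ be the mass on active labels whose bits differ from the true computation. For an input wire, $\operatorname{err}(g)\le\nu$. Suppose a gate $g$ is active with a wrong bit. On the corresponding edge, either a rule is broken or the variable feeding $g$ is active and wrong. If $g'$ and $g''$ feed $g$, then

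$$\operatorname{err}(g)\le\operatorname{err}(g')+\operatorname{err}(g'')+\nu.$$

By induction, $\operatorname{err}(g)\le2^{D+1}\nu$ for all $g$.

Fix $a\le N$. Consider the joint distribution of $k$ variables: port $a$ of copy 1, and the $a$-th output gates of copies $2,\ldots,k$. Each is active with probability $1/k+O(\delta)$, and the pairwise intersections of these events have total probability at most $\nu$. So at least one is active with probability $1-O(\delta)$.

The event that one of these output gates is active while the port's bit differs from $r_a$ has probability $O(2^D\delta)$. The same bound holds for the event that the port itself is active with the wrong bit, by its edge to the output gate of copy 1. The port's bit therefore equals $r_a$ with probability $1-O(2^D\delta)$.

The agreement rules transfer this bound to $v_a$, and from there to the other ports, the triples and the answer variables. Up to an error of $O(2^D\delta)$, we conclude that

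$$\mu_i(y_i)=\begin{cases}1&\text{in the formula part,}\\ 1-1/k&\text{in the copies,}\end{cases}\qquad\quad \mu_i(b)\le1/k^2\quad(b\ne y_i). \tag{7}$$

Setting $\delta=0$ proves the claims about optimal solutions in Theorem 1(ii).

The two remarks at the end of Section 3.2 also follow. If $D=O(\log n)$, Eq. 7 gives correct rounding for inverse-polynomial $\delta$. If all lock variables are fixed, then either $\alpha=0$ or $\nu\ge1$, and in both cases the LP value is at most 0.

**Step 5: the learner fails.** Apply Lemma 5 with $m=n$ and $\xi=\varepsilon/4$. Take $S$ to be a polynomial large enough to run the learner and read one of its output labels. One-way functions imply that satisfiability has no polynomial-size circuits. The lemma therefore supplies a hard distribution on formulas for infinitely many $n$. Draw the formulas from it, and choose one uniform key $\kappa$ for all examples.

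View the learner's label for a random answer variable as a guess for the first $t$ bits of the test solution. Replace all ciphertexts by independent uniform strings. This changes the success probability by $o(1)$. To see why, note that the strings $\omega$ are distinct with probability $1-o(1)$. A larger change would then distinguish $F_\kappa$ from a random function, after hardwiring the formulas, their solutions and any strings $u$.

After the replacement, everything the learner sees apart from the test formula is independent of that formula. Fixing it gives a circuit of size $S$, which succeeds with probability at most $2^{-t}+\xi\le\varepsilon/2$. The error in the original experiment is thus at least

$$(1-\varepsilon/4)\bigl(1-\varepsilon/2-o(1)\bigr)\ge1-\varepsilon$$

for large $n$. Some fixed key achieves this bound. This proves Theorem 1(ii).

**Step 6: the pseudorandom lock.** For Theorem 2, Steps 1 and 5 give separation, the bound on the gap and the error of the learner. Now fix an efficient symmetric relaxation.

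If $u$ were in the image of $G$, we could activate one copy without breaking any rule. The relaxation would then have value $\varepsilon$. Consider the test that computes the value to within $2^{-b}$, with $b=D+n$, and accepts if the result is at least $\varepsilon-2^{-b}$. With the formula, key and ciphertext hardwired, this is a polynomial-size circuit that accepts every output of $G$.

The test must therefore accept a $1-o(1)$ fraction of all strings $u$. The image of $G$ has density at most $2^{-n}$, so the same holds for strings outside the image. For each accepted string, optimal solutions have $\delta\le2^{1-b}$.

Exchanging the two copies preserves both $\theta$ and the relaxation. So does exchanging the two colors within a copy. The optimum of least norm is unique, and is thus invariant under these maps. By Eq. 6, each of its switches has mass $1/4+O(\delta)$ on each color.

Step 4 now applies with $k=2$, and the error in Eq. 7 is $O(2^{-n})$. Rounding returns $y$, which proves Theorem 2.

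**Step 7: the hinge bound.** By Eq. 5, every example of Theorem 1(ii) has $H(w^*)\le1+\varepsilon$. Fix a uniquely satisfiable formula, the all-zero ciphertext and the corresponding labeling $y^\circ$. Append an input coordinate that equals 1 on this example and 0 on the hard examples. Give this coordinate weight 2 on each label $y^\circ_i$.

On the new example,

$$\theta\cdot(\mu-\phi(y^\circ))\le\rho\alpha-2d\,\Delta(\mu,y^\circ)\le-d\,\Delta(\mu,y^\circ),$$

since $\rho\le1$ and $\alpha\le d\,\Delta(\mu,y^\circ)$. The example is therefore separated and has $H=0$.

Draw a hard example with probability $h$, and the new example otherwise. Then $\mathbb E\,H(w^*)\le(1+\varepsilon)h$. The new example does not depend on the key, so Step 5 still gives error at least $1-\varepsilon$ when the test example is hard. This proves Corollary 4. ∎

## C. Proof of Theorem 3

Choose $\gamma\in(1/2,\beta)$ with $c<2-1/\gamma$. Set $R=\lceil n^\gamma\rceil$ and $\ell=70R$. We take $n$ large throughout.

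**The graph.** Let $\psi$ be a 3-CNF formula in $N=\operatorname{poly}(n)$ variables with a unique solution $r$. The graph has one vertex for each assignment to each triple of variables. It also has $L$ vertices for each of the two assignments to the first variable. Two vertices are adjacent if their assignments conflict. We choose $L$ so that the last $2L$ vertices form at least a $1-\varepsilon/2$ fraction of all $d=\operatorname{poly}(n)$ vertices. The graph does not depend on $\psi$.

A vertex is *deleted* if it falsifies a clause of $\psi$. A set is *admissible* if it is independent and has no deleted vertex. An admissible set has at most $\binom N3+L$ vertices, with equality only for the set of vertices that agree with $r$. Let $y\in\{0,1\}^d$ be the indicator of that set.

**The input.** For each vertex $i$, encrypt its label as $(a_i,b_i)$, where

$$b_i\equiv a_i\cdot s+e_i+y_i(Q-1)/2\pmod Q.$$

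All residues are represented in $(-Q/2,Q/2)$. The input consists of the deletion indicators and the $d$ tensor powers $(1,a_i/Q,b_i/Q)^{\otimes\ell}$. Hence $\ln p=\Theta(R\ln n)$.

Put $\tau_i=(b_i-a_i\cdot s)/Q$, computed over the reals. Any polynomial of degree at most $\ell$ in $\tau_i$ is a linear function of the input, with weights depending only on $s$ and the polynomial. Also $|\tau_i|\le n$, and $\tau_i$ is within $1/8$ of $\mathbb Z+y_i/2$.

**The potentials.** Let $P$ be the Taylor polynomial of degree $\ell$ of $-\cos(2\pi\tau)$. For $|\tau|\le2R$ its error is at most $(4\pi eR/(\ell+1))^{\ell+1}\le0.1$. Since $\cos(\pi/4)>0.7$,

$$(2y_i-1)\,P(\tau_i)\ge0.6\qquad\text{whenever }|\tau_i|\le2R. \tag{8}$$

Define

$$\lambda=\sum_{i=1}^d\Bigl(\frac{2\tau_i}{3R}\Bigr)^{\ell},$$

which is nonnegative because $\ell$ is even. The score of $z\in\{0,1\}^d$ is twice

$$\sum_i\bigl(P(\tau_i)+\lambda\bigr)z_i-M\sum_{i\text{ deleted}}z_i-M\sum_{ij\text{ adjacent}}z_iz_j. \tag{9}$$

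Here $M=2B+1$, where $B=n^{O(\ell)}$ bounds $\sum_i|P(\tau_i)+\lambda|$ over all possible inputs. The model has the form of Eq. 1, and its weights have magnitude $n^{O(\ell)}=p^{O(1)}$.

**Every example is separated.** By the choice of $M$, an inadmissible set loses at least 1 to $y$ in Eq. 9. Let $z\ne y$ be admissible, so that it has fewer vertices than $y$. Put $T=\max_i|\tau_i|$.

If $T\le2R$, then $z$ loses at least $0.6$ in the terms $P(\tau_i)$ by Eq. 8, and it gains nothing from $\lambda$.

If $T>2R$, then for every $i$,

$$|P(\tau_i)|\le\sum_{j\le\ell}\frac{(2\pi T)^j}{j!}\le e^{4\pi R}\Bigl(\frac T{2R}\Bigr)^{\ell},\qquad\text{while}\qquad\lambda\ge\Bigl(\frac43\Bigr)^{\ell}\Bigl(\frac T{2R}\Bigr)^{\ell}\ge e^{20R}\Bigl(\frac T{2R}\Bigr)^{\ell}.$$

Thus $\lambda\ge1+\sum_i|P(\tau_i)|$, and $z$ loses at least 1. After doubling, the margin is at least 1 in all cases.

**Most examples are tight.** If $T\le R$, then $\lambda\le d(2/3)^\ell\le0.1$. The coefficient of $z_i$ in Eq. 9 is then at least $1/2$ when $y_i=1$, and at most $-1/2$ when $y_i=0$. The pairwise terms are nonpositive and vanish at $y$. After doubling, every $\mu\in\mathcal M_2$ satisfies

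$$\theta\cdot(\mu-\phi(y))\le-d\,\Delta(\mu,y),$$

so $H=0$.

For any fixed $s$, the quantity $a_i\cdot s/Q$ is a sum of at most $n$ independent centered variables in $[-1/2,1/2]$. Hoeffding's inequality gives

$$\Pr[T>R]\le2d\exp\bigl(-2(R-\tfrac12)^2/n\bigr)\le\exp(-n^{2\gamma-1})\le\exp\bigl(-(\ln p)^c\bigr).$$

**The learner fails.** Given $n$ pairs $(a_i,b_i)$, consider the statement that some binary secret leaves all residuals at most $Q/16$ in magnitude. This is a satisfiability instance of size $m=\operatorname{poly}(n)$. It is always true for LWE samples. For uniform pairs it is true with probability at most $2^n4^{-n}$. By assumption, such instances therefore have no circuits of size $2^{o(n^\beta)}$.

Every polynomial in $p$ is $2^{o(n^\beta)}$. We may thus apply Lemma 5 with this $m$, with $t=1$ and $\xi=\varepsilon/4$, and with $S$ large enough to form the input and run the learner. Draw the formulas from the resulting distribution, and choose $s$ uniformly.

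The learner's label for a random one of the last $2L$ vertices gives a guess for $r_1$, which is correct exactly when the label is. By LWE$_\beta$, replacing all ciphertexts by uniform pairs changes the success probability by $o(1)$. As in Step 5 of Appendix B, the formulas and solutions can be hardwired for this comparison. After the replacement, the success probability is at most $1/2+\xi$.

For some fixed $s$, the learner's error is therefore at least

$$(1-\varepsilon/2)\bigl(1/2-\varepsilon/4-o(1)\bigr)\ge1/2-\varepsilon. \qquad∎$$
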